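# Stochastic Gradient Descent Solves Overparameterized Asymmetric Matrix Sensing in Polynomial Time without Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized models can fit their training data in many ways, and it is not well understood why gradient methods choose solutions that generalize. Matrix sensing is the standard test case for this question. There, the known polynomial-time guarantees for unregularized, fully overparameterized factorizations require a small initialization. From a large initialization, gradient descent fits the data without learning the target. Stochastic gradient descent (SGD) with label noise was recently shown to succeed nevertheless, but with no bound on the running time.

We prove that SGD recovers an $n\times n$ matrix of rank $r$ to accuracy $\varepsilon$ from a standard initialization, using $nr\,\mathrm{polylog}(n/\varepsilon)$ whitened Gaussian measurements and $\mathrm{poly}(n/\varepsilon)$ iterations. Neither bound depends on the condition number. The result holds for SGD with label noise. It also holds with exact labels and unperturbed gradients, for normalized SGD with a random step length. Both algorithms reduce to a *perturbed sharpness flow* on the set of interpolating solutions, and we show that this flow converges to the target at a dimension-free exponential rate.

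## 1 Introduction

A model with more parameters than data points usually has many global minima, and most of them generalize poorly. When training succeeds without a regularizer, the optimization algorithm must be responsible for the choice.

Matrix sensing is the setting where this *implicit regularization* is best understood. We observe $m\ll n^2$ linear measurements $y_i=\langle A_i,Y\rangle$ of a low-rank matrix $Y\in\mathbb R^{n\times n}$, and minimize

$$L(U,V)=\frac1{2m}\sum_{i=1}^m\big(\langle A_i,UV^\top\rangle-y_i\big)^2 \tag{1}$$

over factors that are wide enough to represent every matrix. Gradient descent recovers $Y$ if $U$ and $V$ start close to zero (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Soltanolkotabi et al., 2023; Wind, 2023). The reason is that the directions which are not needed to fit $Y$ start small and stay small.

Neural networks, however, are commonly initialized with singular values of order one. From such a point the unneeded directions have to be actively removed, and gradient descent with a small learning rate does not remove them. This raises the question studied here: **can the stochasticity of SGD replace small initialization, with few samples and in polynomial time?**

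Stéphanovitch and Stromme (2026) gave a qualitative answer for SGD with label noise. As the learning rate tends to zero, the iterates follow a flow on the set of interpolating solutions, and this flow eventually approaches $Y$. Their argument gives no rate, and there is a real obstacle to obtaining one. The flow has spurious critical points. Moreover, the available lower bound on the tangent kernel decays exponentially along the flow. To obtain a polynomial bound for SGD in this way, one must show that the flow converges in *logarithmic* time.

Our main contributions are as follows:

- We prove that SGD with label noise recovers $Y$ from a standard initialization in polynomially many iterations (Theorem 2.4). The sample complexity is optimal up to logarithms, and no bound depends on the condition number of $Y$. To our knowledge, this is the first polynomial-time recovery guarantee for (1) in the fully overparameterized regime that uses neither a small initialization nor an explicit regularizer.
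- We show that label noise is not needed. The same guarantee holds for normalized SGD with a random step length, which only moves along stochastic gradients of (1) (Theorem 2.6).
- We prove a deterministic theorem on the global exponential convergence of *perturbed sharpness flow* (Theorem 4.3). It applies to any algorithm whose slow dynamics has this form.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_k$ for the $k$th largest singular value. For vectors, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between lines. We set

$$W=\begin{pmatrix}U\\V\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_n\end{pmatrix},\qquad \widehat H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad B_i=\widehat A_i ,$$

and call $\widehat H$ the dilation of $H$. The residuals are $e_i(W)=\langle A_i,UV^\top\rangle-y_i$. The loss $L_i=e_i^2/2$ on sample $i$ has gradient $\nabla L_i(W)=e_i(W)B_iW$.

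## 2 Main results

Both results hold in the following setting.

**Assumption 2.1.** Let $n$ exceed a universal constant, let $0<\varepsilon\le1$, and put $\Lambda=\log(n/\varepsilon)$.

1. The target $Y^\star\in\mathbb R^{n\times n}$ has rank at most $r$, where $r\ge1$, and $\|Y^\star\|\le1$.
2. The initialization $W_{\rm in}\in\mathbb R^{2n\times h}$ has $h\ge 2n$, and its $2n$ singular values lie in $[1/4,4]$.
3. We observe $y_i=\langle G_i,Y^\star\rangle$ for $i=1,\dots,m$. The matrices $G_i$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $Y^\star$ and $W_{\rm in}$, and
$$nr\Lambda^{30}\le m\le n^2\Lambda^{-30}.$$
4. The loss (1) uses $A_i=D_1G_iD_2$, where one of the following holds.
   - *Whitened measurements:* $D_1=\big(\frac1m\sum_iG_iG_i^\top\big)^{-1/2}$ and $D_2=\big(\frac1m\sum_iG_i^\top G_i\big)^{-1/2}$.
   - *Raw measurements:* $D_1=D_2=I$, and in addition $m\ge n^{4/3}r^{1/3}\Lambda^5$.

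With $Y=D_1^{-1}Y^\star D_2^{-1}$ we have $y_i=\langle A_i,Y\rangle$. The estimate of $Y^\star$ is $D_1UV^\top D_2$.

**Remark 2.2.** Item 2 holds for orthogonal initialization. It also holds with high probability for i.i.d. $\mathcal N(0,1/h)$ entries when $h\ge4n$. Larger initializations are covered by rescaling: multiplying $W_{\rm in}$ by $\alpha\ge1$ is equivalent to dividing $Y^\star$ and $\varepsilon$ by $\alpha^2$. Rectangular targets can be padded with zeros. The upper bound on $m$ can be met by discarding measurements.

Throughout, $W_0=W_{\rm in}$, and the indices $i_k$ are drawn independently and uniformly from $\{1,\dots,m\}$. The same $m$ measurements are reused for the whole run.

### 2.1 Matrix sensing with label noise

**Definition 2.3 (Label noise SGD).** With learning rate $\eta$, noise level $\sigma$, and independent uniform signs $\xi_k\in\{\pm1\}$,

$$W_{k+1}=W_k-\eta\big(e_{i_k}(W_k)+\sigma\xi_k\big)B_{i_k}W_k .$$

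**Theorem 2.4.** There is a universal constant $C_2$ such that the following holds. Let Assumption 2.1 hold, let $\sigma\in[\varepsilon,1]$, and let $0<\eta\le(\varepsilon/n)^{C_2}$. Then after $k=\lceil2\Lambda/(\eta\sigma)^2\rceil$ steps of label noise SGD, with probability at least $1-1/n$,

$$\|D_1U_kV_k^\top D_2-Y^\star\|_*\le\varepsilon .$$

**Sample and time complexity:** The target has on the order of $nr$ degrees of freedom, so the sample complexity is optimal up to logarithms. With the largest admissible learning rate, the number of iterations is polynomial in $n/\varepsilon$. Nothing is assumed about $\sigma_r(Y^\star)$, and the algorithm does not know $r$.

**Comparison with Wind (2023):** That work proves recovery by gradient descent from $O(nr^2\kappa^4)$ Gaussian measurements, where $\kappa$ is the condition number. With fresh measurements in every mini-batch, it uses $\tilde O(nr\kappa^8)$ in total. Both results need an initialization of norm at most $c\sqrt{\sigma_r(Y)}/(n^2/r^2+\kappa)$. We remove the small initialization and the dependence on $\kappa$, at the price of more iterations.

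**Comparison with Stéphanovitch and Stromme (2026):** They prove recovery for a sufficiently small learning rate after sufficiently many steps, without quantifying either. We give polynomial bounds for both. Their qualitative theorem has weaker hypotheses: it needs only $Cnr$ raw measurements and allows every initialization of full row rank.

### 2.2 Matrix sensing with normalized stochastic gradient descent

Label noise changes the training objective at every step. The next algorithm leaves the objective alone and only changes the rule for the learning rate.

**Definition 2.5 (Normalized SGD).** Take $\lceil\eta^{-9/8}\rceil$ steps of plain SGD, $W_{k+1}=W_k-\eta\nabla L_{i_k}(W_k)$. Then continue with

$$W_{k+1}=W_k-\sqrt\eta\,\xi_k\,\|W_k\|_F\,\frac{\nabla L_{i_k}(W_k)}{\|\nabla L_{i_k}(W_k)\|_F}.$$

Here the $\xi_k>0$ are independent with the Rayleigh density $xe^{-x^2/2}$. If the residual is zero, it is treated as positive when forming the direction.

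**Theorem 2.6.** Let Assumption 2.1 hold and let $0<\eta\le(\varepsilon/n)^{C_2}$. Then after $k=\lceil\eta^{-9/8}\rceil+\lceil\Lambda/\eta\rceil$ steps of normalized SGD, with probability at least $1-1/n$,

$$\|D_1U_kV_k^\top D_2-Y^\star\|_*\le\varepsilon .$$

**Generalization after interpolation:** In both algorithms, the training loss is close to zero after the first $\lceil\eta^{-9/8}\rceil$ steps, and it stays there. The target is learned afterwards.

**Limitations:** The exponents in both theorems are large and have not been optimized. Without whitening, our sample complexity is near-optimal only for $r\gtrsim\sqrt n$. The proof of Theorem 2.6 uses the Rayleigh law in an essential way, and we do not know whether a constant step length suffices.

## 3 Related work

| Work | Initialization | Measurements | Polynomial time |
|---|---|---|---|
| Soltanolkotabi et al. (2023) | small | $nr^2\kappa^6$ | yes, in $n$ and $\kappa$ |
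| Wind (2023) | small | $nr^2\kappa^4$ | yes, in $n$ and $\kappa$ |
| Stéphanovitch and Stromme (2026), label noise | full row rank | $nr$ | no bound |
| This work, with or without label noise | standard | $nr\,\mathrm{polylog}$, whitened | yes, free of $\kappa$ |

*Table 1: Selected recovery guarantees for fully overparameterized asymmetric matrix sensing with a fixed set of Gaussian measurements.*

Gunasekar et al. (2017) initiated the study of implicit regularization in matrix sensing. Li et al. (2018) and Stöger and Soltanolkotabi (2021) proved recovery from small initialization in the symmetric case. When the rank is known and the initialization is spectral, $O(nr\kappa^2)$ measurements suffice for gradient descent in the symmetric case (Stöger and Zhu, 2024) and for scaled gradient descent (Li and Huang, 2026).

Blanc et al. (2020) showed that label noise creates a drift which reduces the trace of the Hessian, often called the sharpness. Damian et al. (2021) proved quantitative convergence to stationary points of a corresponding regularized loss. Li et al. (2022) identified the limiting flow on the manifold of minima. For diagonal models, where the measurements commute, HaoChen et al. (2021) and Li et al. (2022) deduced sparse recovery. Ding et al. (2024) showed that global minimizers of the sharpness recover the target in matrix sensing. The closest work is Stéphanovitch and Stromme (2026), who showed that the limiting flow reaches such a minimizer. The flow is therefore not new; what we add is its rate and its robustness.

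Arora et al. (2022) derived a sharpness-reducing flow for full-batch normalized gradient descent, where the relevant quantity is the largest Hessian eigenvalue. Step lengths proportional to the weight norm appear in You et al. (2017), and randomly scaled steps appear in Zhang and Cutkosky (2024).

Several ideas in our proofs come from elsewhere. From Wind (2023) we take the plan of reducing a discrete algorithm to a perturbed flow, and the use of dilations. Conservation of the imbalance is due to Du et al. (2018), and Min et al. (2021) used it to prove linear convergence. Our potential is modeled on the matrix relative entropy used in mirror descent. Lemma B.2 is a simple form of the principle that Sylvester equations with low-rank data have nearly low-rank solutions (Beckermann and Townsend, 2017). The Rayleigh law is suggested by the classical invariant measure of a reflected random walk (Feller, 1971).

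## 4 Perturbed sharpness flow

Theorems 2.4 and 2.6 are both applications of Theorem 4.3 below. Every update multiplies $W$ from the left, so the row space never leaves that of $W_{\rm in}$. We may therefore assume $h=2n$ from now on.

Let $\mathcal M=\{W:e(W)=0\}$ be the set of interpolating solutions. Let $\mathcal S=\mathrm{span}\{B_1,\dots,B_m\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. The normal space of $\mathcal M$ at $W$ is $\{ZW:Z\in\mathcal S\}$.

**Definition 4.1 (Perturbed sharpness flow).** A continuous, piecewise smooth path $W_t\in\mathcal M$ is a perturbed sharpness flow if

$$\dot W_t=\tfrac12(Z_t-I+E_t)W_t+\Delta_t , \tag{2}$$

where $Z_t\in\mathcal S$, the matrix $E_t$ is symmetric and commutes with $J$, and $Z,E,\Delta$ are piecewise continuous.

When $E=0$ and $\Delta=0$, this is gradient flow of $\frac14\|W\|_F^2$ on $\mathcal M$, with Lagrange multiplier $Z$. No bound on $Z$ is assumed. We use the parameters

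$$p=\frac m{n^2},\qquad \beta=\frac{\|W_{\rm in}\|_F^2}{2n},\qquad \zeta=\Lambda^{-4},\qquad \ell=\lceil r\Lambda^{20}\rceil .$$

**Assumption 4.2.** The dimension $n$ exceeds a universal constant, and $\Lambda\ge\log n$. The real number $r$ satisfies $\max(1,p^2n)\le r\le pn\Lambda^{-30}$. We have $\operatorname{rank}Y\le r$ and $\|Y\|\le2$, and the singular values of $W_{\rm in}$ lie in $[1/4,4]$. Moreover:

1. $\big|\|\Pi H\|_F^2-p\|H\|_F^2\big|\le\zeta p\|H\|_F^2$ for all dilations $H$ of rank at most $\Lambda\ell$.
2. $\big|\|ZW_{\rm in}\|_F^2-\beta\|Z\|_F^2\big|\le\zeta\beta\|Z\|_F^2$ for all $Z\in\mathcal S$.
3. The starting point $x_0=\binom UV\in\mathcal M$ of the flow satisfies
$$\|x_0^\top Jx_0-W_{\rm in}^\top JW_{\rm in}\|\le\frac1n,\qquad \sigma_{\ell+1}(x_0-W_{\rm in})\le\zeta,\qquad \|UV^\top-Y\|_F\le\Lambda\sqrt n .$$

Item 1 is a restricted isometry property. Item 2 says that the initial tangent kernel is nearly isotropic. Item 3 describes a model that has fitted the data but need not have learned anything about $Y$.

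**Theorem 4.3.** There is a universal constant $C_1$ such that the following holds. Under Assumption 4.2, let $W_t$ be a perturbed sharpness flow from $x_0$ on $[0,T]$, where $T\le3\Lambda$. Assume

$$\|E_t\|\le\delta:=\frac p{\Lambda^7\sqrt r},\qquad \|\Delta_t\|_F\le e^{-C_1\Lambda}.$$

Then for all $t\in[0,T]$,

$$\|U_tV_t^\top-Y\|_*\le Cne^{-t}. \tag{3}$$

Furthermore,

$$U_tU_t^\top\succeq ce^{-t}I,\qquad V_tV_t^\top\succeq ce^{-t}I,\qquad \|W_t\|_F^2\le C\big(\|Y\|_*+ne^{-t}\big). \tag{4}$$

## 5 Proof overview for Theorems 2.4 and 2.6

The detailed proofs are in Appendix C. The first $\lceil\eta^{-9/8}\rceil$ steps fit the data and end close to a point $x_0$ as in Assumption 4.2. Afterwards the iterates fluctuate around $\mathcal M$. We divide the steps into blocks. Over a block, the nearest point $x\in\mathcal M$ moves along the tangential part of $-\frac12\mathcal W(x)x$, where

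$$\mathcal W(x)=\frac1m\sum_iB_i^2\quad\text{(label noise)},\qquad \mathcal W(x)=\frac1m\sum_i\frac{\|x\|_F^2}{\|B_ix\|_F^2}B_i^2\quad\text{(normalized)}. \tag{5}$$

This is (2) with $E=I-\mathcal W$. The bounds (4) keep the geometry of $\mathcal M$ polynomially well conditioned up to time $3\Lambda$, so a polynomially small learning rate suffices.

For normalized SGD, the fluctuations form a nonlinear Markov chain. A step on sample $i$ changes the normal coordinate $u$ along $B_ix$ to $u-\mathrm{sign}(u)\xi$. For Rayleigh $\xi$, this map preserves the standard Gaussian. Hence the whole chain preserves the isotropic Gaussian on the normal space, whatever the angles between the gradients are. This lets us compute the drift exactly.

## 6 Proof overview for Theorem 4.3

The detailed proof is in Appendix B.

### 6.1 Setup

We remove the decay term from (2) by rescaling $W_t$ by $(e^t/\beta)^{1/2}$. Let $X$ denote $WW^\top$ after rescaling, and let $\Gamma$ be the dilation of the error $Y-U_tV_t^\top$, multiplied by $pe^t/\beta$. Exponential convergence means that $\Gamma$ stays bounded. We maintain three bounds by a continuity argument: one on the multiplier $Z$, one on the imbalance $U^\top U-V^\top V$, and one on $\Gamma$.

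### 6.2 An equation for the error

While $Z$ is bounded, it substantially changes only $O(\ell)$ directions of the rescaled weights. The remaining directions contribute a multiple of the identity to the tangent kernel, so they act as a ridge. The restricted isometry property then gives

$$Z\approx\dot\Gamma\approx\mathcal Q\Gamma+(\text{a matrix of bounded operator norm}),$$

where $\mathcal Q$ is a contraction that suppresses directions in which the weights are large. Thus $\Gamma$ can grow quickly only where the weights are still small.

### 6.3 The potential

In those directions $Z$ is large, which makes the weights grow. We measure this growth by a potential of the form $\langle\Gamma,\log(I+X)\rangle$. Up to errors, its derivative dominates that of $\|\Gamma\|_F^2$. The potential is only linear in $\Gamma$, and $\|\log(I+X)\|\le C\Lambda$. Hence $\|\Gamma\|_F$ is at most $\sqrt r\,\mathrm{poly}(\Lambda)$. The argument never separates the singular values of $Y$, which is why no condition number appears.

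## A Additional notations

We write $\{A,B\}=AB+BA$, and $B(a)=\sum_ia_iB_i$ for $a\in\mathbb R^m$. The diagonal and off-diagonal block parts of a $2n\times2n$ matrix are $H^\pm=\frac12(H\pm JHJ)$. Since $n$ is large and $\Lambda\ge\log n$, a positive power of $\Lambda$ dominates any fixed universal constant.

We use the norm

$$\|H\|_{(\ell)}=\Big(\sum_{j\le\ell}\sigma_j(H)^2\Big)^{1/2}=\max\{\langle H,H'\rangle:\operatorname{rank}H'\le\ell,\ \|H'\|_F\le1\}.$$

It satisfies $\sigma_{\ell+1}(H)\le\|H\|_{(\ell)}/\sqrt\ell$. Item 1 of Assumption 4.2, polarization and this variational formula give

$$\|\Pi H-pH\|_{(\ell)}\le\zeta p\|H\|_F,\qquad \|Z\|_{(\ell)}\le\sqrt{2p}\,\|Z\|_F , \tag{6}$$

for dilations $H$ of rank at most $C\ell$ and for all $Z\in\mathcal S$.

**Lemma A.1.** Let the square matrix $S$ have singular values in $[1/16,16]$, and let $\dot W=HW+\Delta$. Suppose

$$\sigma_{k+1}(W_0-S)+\ell^{-1/2}\int_0^t\big(\|H\|_{(\ell)}+\|\Delta\|_F\big)\le\omega,$$

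where $\omega$ is below a small universal constant. Then $\sigma_{k+\ell+1}(W_t-S)\le C\omega$.

*Proof.* Let $G=\binom WS$, and let $\Omega=GG^\dagger$ be the projection onto its column space. We have $\|G^\dagger\|\le16$. The derivative $\dot\Omega$ is $(I-\Omega)\dot GG^\dagger$ plus its transpose, and

$$\dot GG^\dagger=\operatorname{diag}(H,0)\,\Omega+\tbinom\Delta0G^\dagger .$$

Hence $\|\Omega_t-\Omega_0\|_{(\ell)}\le C\omega\sqrt\ell$. Since $(I,-I)\Omega_0=(W_0-S)G_0^\dagger$, Weyl's inequality gives $\sigma_{k+\ell+1}((I,-I)\Omega_t)\le C\omega$.

Now $W_t-S=(I,-I)\Omega_tG_t$. So for $v$ in a subspace of codimension at most $k+\ell$,

$$\|(W_t-S)v\|\le C\omega\|G_tv\|\le C\omega\big(\|v\|+\|(W_t-S)v\|\big).$$

Rearranging proves the claim. ∎

## B Proof of Theorem 4.3

### B.1 Setup

In this appendix, $W,U,V$ denote the original variables multiplied by $(e^t/\beta)^{1/2}$, and $W_{\rm in}$ is multiplied by $\beta^{-1/2}$. Then $\dot W=\frac12(Z+E)W+\Delta$, where $\Delta$ is rescaled in the same way. Define

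$$X=WW^\top,\qquad P=U^\top U,\qquad Q=V^\top V,\qquad N=P-Q,$$

$$M=pX^-,\qquad \widehat Y_t=\frac{pe^t}\beta\widehat Y,\qquad \Gamma=\widehat Y_t-M,\qquad g=\Lambda^5\sqrt r .$$

Let $X_{\rm in}$ and $N_{\rm in}$ be the values of $X$ and $N$ at $W_{\rm in}$. Define the linear maps

$$\mathcal LH=\frac p2\{X^+,H\},\qquad \mathcal QH=(I+\mathcal L)^{-1}H=\int_0^\infty e^{-\tau}e^{-\tau pX^+/2}He^{-\tau pX^+/2}\,d\tau .$$

The map $\mathcal Q$ preserves dilations and the semidefinite order, and it is a contraction in every unitarily invariant norm. Since $\pm X^-\preceq X^+$, we have $\|\mathcal QM\|\le1$.

The flow stays on $\mathcal M$, so $\Pi\Gamma=0$. Differentiating gives

$$\dot\Gamma=\widehat Y_t-\mathcal LZ-D,\qquad \Pi\dot\Gamma=0,\qquad D=\tfrac12\{E,M\}+p(\Delta W^\top+W\Delta^\top)^- . \tag{7}$$

We will use $p\le\Lambda^{-30}$ and $\delta\sqrt n\le\Lambda^{-7}$, which follow from Assumption 4.2. The induction hypothesis consists of three bounds:

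- **(H1)** $\int_0^t\|Z\|_{(\ell)}\le13\Lambda g$.
- **(H2)** $\pm(N-N_{\rm in})\preceq\zeta^2(P+Q)+10^{-3}I$.
- **(H3)** $\|\Gamma\|_F\le g$.

They hold strictly at $t=0$, where $\|\Gamma_0\|_F\le Cp\Lambda\sqrt n\le C\zeta g$. We assume that they hold on $[0,t]$ and prove that they hold strictly at time $t$. By continuity, they then hold on $[0,T]$.

### B.2 Some consequences of the induction hypothesis

**Lemma B.1.** The following bounds hold.

1. $\pm N\preceq\zeta^2(P+Q)+CI$. Hence $P\preceq2Q+CI$ and $Q\preceq2P+CI$.
2. $X^+\succeq cI$.
3. $\|M(I+pX^+)^{-1}\|\le C$ and $\|pX(I+pX^+)^{-1}\|\le C$.
4. $\|X\|\le e^{C\Lambda}$.
5. $X=X_{\rm in}+X_1+X_2$ with $X_1,X_2$ symmetric, $\operatorname{rank}X_1\le C\ell$ and $\|X_2\|\le C\zeta$.

*Proof.* Item 1 follows from (H2) and $\|N_{\rm in}\|\le C$.

The matrix $N_{\rm in}=W_{\rm in}^\top JW_{\rm in}$ has $n$ eigenvalues that are at least $1/256$. By (H2), $(1+\zeta^2)P\succeq N_{\rm in}-10^{-3}I$. Hence $\sigma_n(U)\ge c$. The same argument applies to $V$, which proves item 2.

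By item 1, $(X^-)^2=\operatorname{diag}(UQU^\top,VPV^\top)\preceq2(X^+)^2+CX^+$. This gives item 3. Similarly, $(X^+)^2\preceq2(X^-)^2+CX^+$. Together with (H3), this gives item 4.

Finally, (H1) and Lemma A.1 with $k=\ell$ give $\sigma_{2\ell+1}(W-W_{\rm in})\le C(\zeta+\Lambda g/\sqrt\ell)\le C\zeta$. This implies item 5. ∎

By item 4, we can choose $C_1$ so large that every term involving $\Delta$ below is at most $n^{-10}$. Such terms are absorbed into the other errors.

**Lemma B.2.** The matrix $R=\mathcal Q\widehat Y_t$ satisfies $\|R\|_F\le2g$ and $\|R\|_*\le C\Lambda\sqrt r\,g$.

*Proof.* In an eigenbasis of $X^+$, we have $R_{ij}=(\widehat Y_t)_{ij}/(d_i+d_j)$ with $d_i\in[1/2,e^{C\Lambda}]$. Group the $d_i$ into $O(\Lambda)$ dyadic ranges. On each resulting block, $d_i+d_j\in[d,2d]$ for some $d$. Writing $1/(d_i+d_j)=\int_0^\infty e^{-\tau d_i}e^{-\tau d_j}d\tau$ gives

$$\|R_{\rm block}\|_*\le\frac{\|(\widehat Y_t)_{\rm block}\|_*}d\le\frac{\sqrt{2r}\,\|(\widehat Y_t)_{\rm block}\|_F}d\le2\sqrt{2r}\,\|R_{\rm block}\|_F .$$

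Summing over the $O(\Lambda^2)$ blocks gives $\|R\|_*\le C\Lambda\sqrt r\|R\|_F$. Since $R=\mathcal Q\Gamma+\mathcal QM$, we also have $\|R\|_F^2\le g\|R\|_F+\|R\|_*$. The two inequalities prove the lemma. ∎

### B.3 An equation for the error

**Proposition B.3.** Let $F=Z-\dot\Gamma$. Then

$$Z=\mathcal Q(\Gamma+F)+\mathcal QM-\mathcal QD, \tag{8}$$

and

$$\|\mathcal QD\|_F\le\zeta,\qquad \|F\|_{(\ell)}\le C\zeta g,\qquad \|\dot\Gamma-R\|_F\le C\zeta g .$$

In particular $\|Z\|_{(\ell)}\le4g$, so (H1) holds strictly.

*Proof.* Equation (8) is a rearrangement of (7). In an eigenbasis of $X^+$, one sees that $\|\mathcal Q(H(I+pX^+))\|_F\le2\|H\|_F$ for every $H$. Lemma B.1(3) therefore gives $\|\mathcal Q\{E,M\}\|_F\le C\delta\sqrt n$, and so $\|\mathcal QD\|_F\le\zeta$.

Insert the decomposition of Lemma B.1(5) into (7). Collect $\widehat Y_t$ and all terms containing $X_1$ into a dilation $H$ of rank at most $C\ell$. Then

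$$\dot\Gamma=H-\frac p2\{X_{\rm in}^++X_2^+,Z\}-D',\qquad \|D'\|_F\le p. \tag{9}$$

By item 2 of Assumption 4.2, the self-adjoint map $Z\mapsto\frac12\Pi\{X^+_{\rm in},Z\}$ on $\mathcal S$ is within $\zeta$ of the identity. Applying $\Pi$ to (9) gives

$$\Pi H=pZ+Z',\qquad Z'\in\mathcal S,\qquad \|Z'\|_F\le C\zeta p\|Z\|_F+p .$$

Since $\|\Pi H\|_F\le\sqrt{2p}\|H\|_F$, it follows that $p\|Z\|_F\le C\sqrt p\,\|H\|_F+2p$. Now (6), applied to $H$ and to $Z'$, gives

$$\|Z-H\|_{(\ell)}\le C\zeta(\|H\|_F+1).$$

Equation (9) also gives $\|\dot\Gamma-H\|_F\le C\zeta(\|H\|_F+1)$. Combining these bounds,

$$\|F\|_{(\ell)}+p\|F\|_F\le C\zeta(\|\dot\Gamma\|_F+1). \tag{10}$$

Substituting $Z=\dot\Gamma+F$ in (7) gives $\dot\Gamma=R-\mathcal{QL}F-\mathcal QD$. In an eigenbasis of $X^+$, the map $\mathcal{QL}$ multiplies each entry by a number in $[0,1]$. By Lemma B.1(5), this number is at most $Cp$ outside $C\ell$ rows and columns. Hence $\|\mathcal{QL}F\|_F\le C(\|F\|_{(\ell)}+p\|F\|_F)$, and

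$$\|\dot\Gamma-R\|_F\le C\zeta(\|\dot\Gamma\|_F+1).$$

Lemma B.2 now gives $\|\dot\Gamma\|_F\le3g$. The claims follow from this and (10). ∎

### B.4 The imbalance

The perturbation $E$ changes the imbalance at a rate proportional to $P+Q$. We show that the past values of $P+Q$ are controlled by its present value.

**Proposition B.4.** The bound (H2) holds strictly.

*Proof.* We estimate $\frac d{dt}(P+Q)=W^\top(Z+E)W$ using (8). Since $\mathcal Q$ preserves order and $X\preceq2X^+$,

$$\|W^\top\mathcal Q(\Gamma+F)W\|\le\|\Gamma+F\|\,\|W^\top(I+pX^+)^{-1}W\|\le Cg/p .$$

Next, $W^\top\mathcal Q(M)W=\Theta+\Theta^\top$, where $\Theta$ solves

$$\Theta+\frac p2(P\Theta+\Theta Q)=pPQ .$$

Let $\mathcal Q'H=\int_0^\infty e^{-\tau}e^{-\tau pP/2}He^{-\tau pQ/2}d\tau$ be the solution operator of this equation. Direct substitution shows

$$\Theta=P-\mathcal Q'(P)-\tfrac12\mathcal Q'(pPN).$$

For every $H$,

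$$\|\mathcal Q'(pPH)\|\le\|H\|\int_0^\infty e^{-\tau}\min(p\|P\|,1/\tau)\,d\tau\le C\Lambda\|H\| .$$

In particular, $\|\mathcal Q'(P)\|\le C\Lambda/p$. By Lemma B.1(1), we can write $N=(P+I/p)^{1/2}H(Q+I/p)^{1/2}$ with $\|H\|\le C\zeta^2$. The two outer factors can be pulled out of $\mathcal Q'$. Therefore

$$\Theta+\Theta^\top\succeq2P-C\Lambda\zeta^2(P+Q)-\frac{C\Lambda}pI\succeq\frac34(P+Q)-\frac{C\Lambda}pI .$$

The remaining terms satisfy $\|E-\mathcal QD\|\le2\zeta$. Altogether,

$$\frac d{dt}(P+Q)\succeq\frac12(P+Q)-\frac{Cg}pI,\qquad\text{so}\qquad \int_0^t(P+Q)\preceq2(P+Q)_t+\frac{C\Lambda g}pI .$$

Since $JZ+ZJ=0$, we have $\dot N=W^\top JEW$. Thus

$$\pm(N_t-N_0)\preceq2\delta(P+Q)_t+\frac{C\delta\Lambda g}pI .$$

This proves the claim, because $2\delta<\zeta^2$, $\delta\Lambda g/p=1/\Lambda$ and $\|N_0-N_{\rm in}\|\le C/n$. ∎

### B.5 The potential

Let $S_u=(X+uI)^{-1}$, and define

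$$\varphi(H)=\frac12\int_1^\infty S_u\{X,H\}S_u\,du .$$

Then $\frac d{dt}\log(I+X)=\varphi(Z+E)$. In both the operator and Frobenius norms, the map $\varphi$ has norm at most

$$\int_1^\infty\|XS_u\|\,\|S_u\|\,du\le\log(1+\|X\|)\le C\Lambda .$$

The next lemma is the main estimate. It is not immediate, because $\varphi$ is built from $X$ and $\mathcal Q$ is built from $X^+$, and these matrices need not commute.

**Lemma B.5.** Let $H$ be a dilation and let $\Xi=\mathcal QH$. Then

$$\langle H,\varphi(\Xi)\rangle\ge c\langle H,\Xi\rangle-C\Lambda\zeta\|H\|_F^2 .$$

*Proof.* Work in an eigenbasis of $X$, with eigenvalues $\lambda_i$. The map $\varphi$ multiplies entry $(i,j)$ by a number

$$\varphi_{ij}\ge\frac{\max(\lambda_i,\lambda_j)}{2(1+\max(\lambda_i,\lambda_j))}.$$

Put $A=pJXJ\,\Xi$. Since $H=\Xi+\frac p4\{X+JXJ,\Xi\}$,

$$\langle H,\varphi(\Xi)\rangle=\sum_{i,j}\varphi_{ij}\Big(1+\frac p4(\lambda_i+\lambda_j)\Big)\Xi_{ij}^2+\frac12\langle A,\varphi(\Xi)\rangle . \tag{11}$$

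*The first term.* Let $\Omega$ be the projection onto the eigenvectors with $\lambda_i<c_1$, where $c_1$ is a small constant. Let $w=\binom ab$ be a unit vector in its range, so that $\|U^\top a+V^\top b\|\le\sqrt{c_1}$. By Lemma B.1(1) and (2),

$$\|b\|\ge\|(I+Q)^{-1/2}V^\top b\|\ge c\|(I+P)^{-1/2}U^\top a\|-\sqrt{c_1}\ge c\|a\|-\sqrt{c_1}.$$

The same holds with $a$ and $b$ exchanged. For small $c_1$, both $\|a\|$ and $\|b\|$ are therefore at least $c$. Hence $\|\Omega J\Omega\|\le1-c$.

Let $\Xi_0=\Omega\Xi\Omega$. Then

$$\|\Xi_0^-\|_F^2=\tfrac12\big(\|\Xi_0\|_F^2-\langle\Xi_0,J\Xi_0J\rangle\big)\le(1-c)\|\Xi_0\|_F^2 .$$

Since $\Xi$ is a dilation, $\|\Xi_0\|_F^2=\langle\Xi,\Xi_0^-\rangle$. It follows that $\|\Xi_0\|_F^2\le(1-c)\|\Xi\|_F^2$. Outside the block $\Xi_0$ we have $\varphi_{ij}\ge c$, and inside it $p(\lambda_i+\lambda_j)\le1$. So the sum in (11) is at least

$$c\sum_{i,j}\Big(1+\frac p2(\lambda_i+\lambda_j)\Big)\Xi_{ij}^2=c\langle H,\Xi\rangle .$$

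The last equality uses $\operatorname{tr}(X\Xi^2)=\operatorname{tr}(X^+\Xi^2)$.

*The second term.* With $G=P+Q$, we have

$$XS_1JXS_{1/p}=W(G+I)^{-1}N(G+I/p)^{-1}W^\top .$$

Since $\pm N\preceq\zeta^2G+CI$, the norm of this matrix is at most

$$\sup_{x\ge0}\frac{\sqrt{x(\zeta^2x+C)}}{x+1}\cdot\sup_{x\ge0}\frac{\sqrt{x(\zeta^2x+C)}}{x+1/p}\le C(\zeta+\sqrt p)\le C\zeta .$$

By $J\Xi=-\Xi J$ and Lemma B.1(3),

$$\|(I+pX)J\Xi\|_F\le C\|(I+pX^+)\Xi\|_F\le C\|H\|_F .$$

Together these give $\|XS_1A\|_F\le C\zeta\|H\|_F$. Hence, for $u\ge1$,

$$\|XS_uA\|_F\le C\zeta\|H\|_F\,\frac{\|X\|+1}{\|X\|+u}.$$

Using $S_u=(I-XS_u)/u$, we can write

$$2\langle A,\varphi(\Xi)\rangle=\int_1^\infty\Big(\langle XS_uA,\Xi S_u\rangle-\frac1u\langle XS_uA,\Xi XS_u\rangle+\frac1u\langle A,\Xi XS_u\rangle\Big)du .$$

The last inner product equals $p\operatorname{tr}(\Xi JXJ\Xi\cdot XS_u)$. It is nonnegative, as the trace of a product of two positive semidefinite matrices. The other two terms are each at most $\|XS_uA\|_F\|H\|_F/u$ in absolute value. Their integrals are at most $C\Lambda\zeta\|H\|_F^2$. ∎

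**Proposition B.6.** The bound (H3) holds strictly.

*Proof.* Let $\Gamma'_t=\int_0^tR$ and $\Xi=\mathcal Q\Gamma'$. By Lemma B.2, Proposition B.3 and (H3),

$$\|\Gamma-\Gamma'\|_F\le C\Lambda\zeta g=C\Lambda^{-3}g,\qquad \|\Gamma'\|_F\le2g,\qquad \|\Gamma'\|_*\le C\Lambda^2\sqrt r\,g=C\Lambda^{-3}g^2 .$$

We claim that both $R$ and $Z+E$ have the form

$$\Xi+H_1+H_2,\qquad \|H_1\|_F\le C\Lambda^{-3}g,\qquad \|H_2\|\le C. \tag{12}$$

For $R=\Xi+\mathcal Q(\Gamma-\Gamma')+\mathcal QM$, this is clear. For $Z+E$, use (8), and split $F$ into its best rank-$\ell$ approximation and a remainder of operator norm at most $\|F\|_{(\ell)}/\sqrt\ell\le1$.

From (12) for $R$,

$$\frac d{dt}\frac12\|\Gamma'\|_F^2=\langle\Gamma',R\rangle\le\langle\Gamma',\Xi\rangle+C\Lambda^{-3}g^2 .$$

Define $\Phi=\langle\Gamma',\log(I+X)\rangle$. From (12) for $Z+E$, together with Lemmas B.2 and B.5,

$$\dot\Phi=\langle R,\log(I+X)\rangle+\langle\Gamma',\varphi(Z+E)\rangle\ge c\langle\Gamma',\Xi\rangle-C\Lambda^{-2}g^2 .$$

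Also $\Phi_0=0$ and $\Phi_t\le C\Lambda\|\Gamma'_t\|_*\le C\Lambda^{-2}g^2$. Integrating over an interval of length at most $3\Lambda$ gives

$$\|\Gamma'_t\|_F^2\le Cg^2/\Lambda .$$

Hence $\|\Gamma_t\|_F<g$. ∎

### B.6 Conclusion

Propositions B.3, B.4 and B.6 close the induction. By Lemma B.1(5), the matrix $\Gamma$ has at most $C\ell$ singular values above $Cp$. Therefore

$$\|\Gamma\|_*\le C\sqrt\ell\,g+Cpn\le Cpn ,$$

where we used $r\Lambda^{30}\le pn$. Undoing the scaling gives (3).

The first two bounds in (4) are Lemma B.1(2). For the third, the Powers–Størmer inequality $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$ and Lemma B.1(1) give

$$\|W\|_F^2\le2\|UV^\top\|_*+\|N\|_*\le2\|UV^\top\|_*+\zeta^2\|W\|_F^2+Cn .$$

Undo the scaling and apply (3). This proves Theorem 4.3. ∎

## C Reduction from SGD to perturbed sharpness flow

### C.1 Setup

We return to the unscaled variables. Replace $r$ by $\max(r,p^2n)$. Since $n\Lambda^{30}\le m\le n^2\Lambda^{-30}$, the bounds on $m$ in Assumption 2.1 remain valid. We fix measurements satisfying Lemma D.1. Then items 1 and 2 of Assumption 4.2 hold.

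Let $K(W)_{ij}=\langle B_iW,B_jW\rangle$ be the tangent kernel. By Lemma D.1(2),

$$UU^\top\succeq\mu I\ \text{ and }\ VV^\top\succeq\mu I\quad\Longrightarrow\quad a^\top Ka\ge\mu\|B(a)\|_F^2\ge\mu n\|a\|^2 . \tag{13}$$

Call $W$ *regular* if $\|W\|_F\le n$ and $K(W)\succeq e^{-4\Lambda}I$.

In this appendix, $\tilde O(\cdot)$ hides a factor $(e^\Lambda\log(1/\eta))^C$, with $C$ independent of $C_2$. For each of the finitely many exponents $a>0$ used below, a large $C_2$ makes $\tilde O(\eta^a)\le\eta^{a/2}$. An event is *very likely* if it fails with probability at most $\eta^{10}$. All processes are stopped when an iterate fails to be regular. Lemma C.3 and Appendix C.5 show that this does not happen on the events we consider.

Near a regular point, the inverse function theorem applies with constants $\tilde O(1)$. We use two consequences. First, a regular $W$ whose residual is at most a fixed power of $\eta$ lies within $\tilde O(\|e(W)\|)$ of $\mathcal M$. Second, within distance $1/\tilde O(1)$ of a regular $x\in\mathcal M$, the set $\mathcal M$ is a graph over its tangent space, with second derivatives $\tilde O(1)$. Let $\mathcal T_x$ be the projection onto that tangent space.

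**Lemma C.1.** Let $x\in\mathcal M$ be regular, let $\|W-x\|_F\le\rho\le\eta^{1/4}$, and let $x'$ be a nearest point of $\mathcal M$ to $W$. Then

$$x'-x=\mathcal T_x(W-x)+\tilde O\big(\rho\,\|\mathcal T_x(W-x)\|_F\big).$$

*Proof.* Let $d=x'-x$, so that $\|d\|_F\le2\rho$. By Lagrange multipliers, $W-x'=B(a)x'$ with $a=\tilde O(\rho)$. Applying $\mathcal T_x$ gives $\mathcal T_x(W-x)-\mathcal T_xd=\mathcal T_xB(a)d=\tilde O(\rho\|d\|_F)$. Also $d-\mathcal T_xd=\tilde O(\|d\|_F^2)$. The claim follows. ∎

### C.2 The fitting phase

The next two lemmas allow $0\le\sigma\le1$, so they also cover plain SGD. Let $k_0=\lceil\eta^{-9/8}\rceil$, and let $\mathbf 1_i$ denote the $i$th basis vector of $\mathbb R^m$.

**Lemma C.2.** Very likely, label noise SGD satisfies $\|e(W_k)\|=\tilde O(\sqrt\eta)$ for all $k_0\le k\le\eta^{-3}$.

*Proof.* Let $\theta=\eta(e_i+\sigma\xi)=\tilde O(\eta)$. A step on sample $i$ changes $e$ by $-\theta K\mathbf 1_i+\tilde O(\theta^2)$. Thus $\psi_k=(\eta+\|e(W_k)\|^2)^{1/2}$ has increments $\tilde O(\eta)$, and

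$$\mathbb E_k\psi_{k+1}\le\psi_k-\frac\eta m\frac{e^\top Ke}{\psi_k}+\tilde O(\eta^{3/2})\le\Big(1-\frac{\eta e^{-4\Lambda}}m\Big)\psi_k+\tilde O(\eta^{3/2}).$$

Unroll this recursion. Azuma's inequality bounds the geometrically weighted martingale term by $\tilde O(\sqrt\eta)$. ∎

**Lemma C.3.** Very likely, $W_0,\dots,W_{k_0}$ are regular, and $W_{k_0}$ is within $\tilde O(\sqrt\eta)$ of $\mathcal M$. Its nearest point $x_0\in\mathcal M$ satisfies item 3 of Assumption 4.2.

*Proof.* Divide the steps into groups of length between $\eta^{-1/2}$ and $3\eta^{-1/2}$. Interpolate linearly between their endpoints, in the time $\eta k\le2\eta^{-1/8}$. By Azuma's inequality, very likely the interpolation satisfies

$$\dot W=HW+\Delta,\qquad H=-\frac1mB(e(W)),\qquad \Delta=\tilde O(\eta^{1/4}).$$

So $\int\|\Delta\|_F=\tilde O(\eta^{1/8})$. Since $JH+HJ=0$, the imbalance changes by $\tilde O(\eta^{1/8})$. This gives the first required bound. As in Lemma B.1(2), it also gives $UU^\top,VV^\top\succeq cI$.

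By (13), $K\succeq cnI$ and $\|H\|_F\le C\|HW\|_F$. Since $\|HW\|_F=\sqrt{e^\top Ke}/m$,

$$\frac d{dt}\|e\|\le-c\sqrt n\,\|HW\|_F+\tilde O(\eta^{1/4}).$$

Lemma D.1(4) then gives $\int\|HW\|_F\le C\sqrt{m/n}=C\sqrt{pn}$. In particular, the iterates stay regular, and Lemma C.2 applies. We also obtain $\|x_0-W_{\rm in}\|_F\le C\sqrt{pn}$.

By (6), $\int\|H\|_{(\ell)}\le Cp\sqrt n\le C\sqrt r$. Lemma A.1 with $k=0$ gives the second required bound, $\sigma_{\ell+1}(x_0-W_{\rm in})\le C\Lambda^{-10}\le\zeta$.

For the third bound, write $x_0=W_{\rm in}+S_1+S_2$, where $S_1$ is the best rank-$\ell$ approximation of $x_0-W_{\rm in}$. Decompose

$$(x_0x_0^\top)^--\widehat Y=H_0+H_1+H_2 .$$

Here $H_0$ is the value at $W_{\rm in}$, the matrix $H_1$ contains all terms with $S_1$, and $H_2$ contains the rest. Then $\|H_0\|_F\le C\sqrt n$, $\operatorname{rank}H_1\le C\ell$ and $\|H_2\|_F\le C\sqrt{pn}$. By Lemma D.1(2) and (4), $\|\Pi H_0\|_F\le C\sqrt{pn}$.

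Since $x_0$ interpolates, $\Pi(H_0+H_1+H_2)=0$. Hence $\|\Pi H_1\|_F\le C\sqrt{pn}$. The restricted isometry property gives $\|H_1\|_F\le C\sqrt n$, as required. ∎

### C.3 One block of label noise SGD

In this subsection and the next, we number the steps from the start of the block. The first iterate is $W_0$, and its nearest point $x\in\mathcal M$ is regular.

**Proposition C.4.** Let $b=\lceil\eta^{-5/4}\rceil$ and $\tau=b\eta^2\sigma^2$. Very likely, as long as the bound of Lemma C.2 holds, the next $b$ iterates stay within $\tilde O(\sqrt\eta)$ of $x$, and the nearest point to $W_b$ is

$$x'=x-\frac\tau2\mathcal T_x(\mathcal W(x)x)+\tilde O(\tau\eta^{1/20}). \tag{14}$$

*Proof.* Put $\theta_k=\eta(e_{i_k}(W_k)+\sigma\xi_k)$. Write $W_k=x+B(a_k)x+q_k$, where $q_0=0$ and

$$a_{k+1}=a_k-\theta_k\mathbf 1_{i_k},\qquad q_{k+1}=q_k-\theta_kB_{i_k}(W_k-x).$$

Stop when $\|W_k-x\|_F$ first exceeds $\rho$, where $\rho=\tilde O(\sqrt\eta)$ is chosen below. Until then, the increments of $q$ have size $\tilde O(\eta^{3/2})$ and conditional mean $\tilde O(\eta^2)$. Azuma's inequality gives $q_k=\tilde O(\eta^{3/4})$. Therefore, with $K=K(x)$,

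$$e(W_k)=Ka_k+\tilde O(\eta^{3/4}).$$

The error term is at most $\sqrt\eta$. Lemma C.2 thus bounds $a_k$ and $W_k-x$ by $\tilde O(\sqrt\eta)$, with a constant that does not depend on $\rho$. Choosing $\rho$ larger than this bound, the process is never stopped.

Let $\Sigma=\frac\eta m\sum_{k<b}a_ka_k^\top$. The increments of $a_ka_k^\top$ have size $\tilde O(\eta^{3/2})$. Summing their conditional means and applying Azuma's inequality gives

$$a_ba_b^\top-a_0a_0^\top=-K\Sigma-\Sigma K+\frac\tau mI+\tilde O(\eta^{7/8}).$$

The left side is $\tilde O(\eta)$. Solving the Lyapunov equation gives $K\Sigma=\frac\tau{2m}I+\tilde O(\eta^{7/8})$. In the same way,

$$q_b=-\sum_{i,j}(K\Sigma)_{ij}B_iB_jx+\tilde O(\eta^{7/8})=-\frac\tau2\mathcal W(x)x+\tilde O(\tau\eta^{1/8}).$$

Since $\mathcal T_x(W_b-x)=\mathcal T_xq_b$, Lemma C.1 completes the proof. ∎

### C.4 One block of normalized SGD

Let $\phi$ be the standard Gaussian density. All $L^2$ norms below are taken with respect to the standard Gaussian measure.

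**Lemma C.5.** For Rayleigh $\xi$, the Markov kernel $u\mapsto u-\mathrm{sign}(u)\xi$ preserves $\mathcal N(0,1)$. Its norm on mean-zero functions in $L^2$ is strictly less than one.

*Proof.* For $u'>0$, the output density at $u'$ is

$$\phi(u')\Big(\int_{u'}^\infty+\int_{-\infty}^0\Big)|u-u'|\,e^{-u(u-u')}\,du=\phi(u')\int_0^\infty(2s+u')e^{-s(s+u')}ds=\phi(u').$$

The case $u'<0$ is symmetric. The squared Hilbert–Schmidt norm of the kernel is

$$2\int_0^\infty\!\!\int_0^\infty\xi^2e^{-u\xi-\xi^2/2}\,du\,d\xi=2 .$$

The constant function accounts for $1$. So the squared singular values on mean-zero functions sum to $1$. At least two of them are nonzero, because the images of $u$ and $u^2-1$ are nonzero and have opposite parity. Hence the largest is less than one. ∎

The true residual and its linearization can have different signs when they are close to zero. The next lemma allows arbitrary signs in that region.

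**Lemma C.6.** Let $\nu_1,\dots,\nu_m\in\mathbb R^m$ be unit vectors with $\sum_i\nu_i\nu_i^\top\succeq\lambda I$, where $1/\lambda=\tilde O(1)$. Let $\|v_0\|=\tilde O(1)$ and

$$v_{k+1}=v_k-s_k\xi_k\nu_{i_k}.$$

The sign $s_k$ may depend on the past and on $i_k$. Assume it equals $\mathrm{sign}\langle\nu_{i_k},v_k\rangle$ whenever $|\langle\nu_{i_k},v_k\rangle|>\eta^{1/4}$.

Then there are $b_1=\tilde O(1)$ and an event, determined by the first $b_1$ steps and of probability at least $1-\eta^{20}$, with the following property. Conditionally on this event, for every $k\ge b_1$, the law of $v_k$ has a density $f_k$ with respect to $\mathcal N(0,I)$, and $\|f_k-1\|_{L^2}=\tilde O(\eta^{1/8})$.

*Proof.* Let $b_0=\lceil m\log^2(1/\eta)\rceil$. The event is that every index occurs in the first $b_0$ steps, and that $\xi_k\le\log(1/\eta)$ in these steps. On this event, $\|v_{b_0}\|=\tilde O(1)$.

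Fix an index sequence containing every index, and fix a sequence of signs. The corresponding sum of Rayleigh steps has Lebesgue density at most $\lambda^{-m/2}$. Summing over the $2^{b_0}$ sign sequences shows that $\|f_{b_0}\|_{L^2}\le\exp(\tilde O(1))$.

Let $\mathcal P_i$ be the operator on densities that applies the kernel of Lemma C.5 to the coordinate $\langle\nu_i,v\rangle$. Let $\mathcal E_i$ integrate out that coordinate. By Lemma C.5,

$$\|\mathcal P_if\|_{L^2}^2\le\|f\|_{L^2}^2-c\|f-\mathcal E_if\|_{L^2}^2 .$$

On Hermite polynomials of degree $d\ge1$, identified with symmetric tensors, $\mathcal E_i$ acts as

$$(I-\nu_i\nu_i^\top)^{\otimes d}\preceq(I-\nu_i\nu_i^\top)\otimes I^{\otimes(d-1)}.$$

So $\sum_i\|f-\mathcal E_if\|_{L^2}^2\ge\lambda\|f\|_{L^2}^2$ for mean-zero $f$. This is the standard spectral gap of the Gaussian Gibbs sampler. It follows that $\mathcal P=\frac1m\sum_i\mathcal P_i$ has norm at most $1-c\lambda/m$ on mean-zero functions.

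The actual step differs from $\mathcal P_i$ only in that some of the mass in the slab $|\langle\nu_i,v\rangle|\le\eta^{1/4}$ moves with the opposite sign. For either sign, the one-dimensional kernel restricted to the slab has squared Hilbert–Schmidt norm at most

$$\int_{|u|\le\eta^{1/4}}\int_0^\infty\xi^2e^{|u|\xi-\xi^2/2}\,d\xi\,du\le C\eta^{1/4}.$$

Therefore

$$\|f_{k+1}-1\|_{L^2}\le(1-c\lambda/m)\|f_k-1\|_{L^2}+C\eta^{1/8}\|f_k\|_{L^2}.$$

Iterating this inequality from $k=b_0$ proves the lemma. ∎

**Proposition C.7.** Let $b=\lceil\eta^{-1/10}\rceil$ and $\tau=2b\eta$, and assume $\|W_0-x\|_F=\tilde O(\sqrt\eta)$. Very likely, the next $b$ iterates of normalized SGD stay within $\tilde O(\eta^{2/5})$ of $x$, the nearest point $x'$ to $W_b$ satisfies (14), and

$$\|W_b-x'\|_F\le2n\sqrt\eta\,\big(\sqrt m+\log(1/\eta)\big). \tag{15}$$

*Proof.* Let $\gamma=\sqrt\eta\|x\|_F$ and $\nu_i=B_ix/\|B_ix\|_F$, and identify the normal space at $x$ with $\mathbb R^m$. Define $v_k$ as in Lemma C.6, with $v_0=(W_0-x)/\gamma$. Inside the slab, take $s_k$ to be the sign of $e_{i_k}(W_k)$.

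Very likely, $\xi_k\le\log(1/\eta)$ throughout the block. We claim that $s_k$ then always equals the sign used by the algorithm. If this holds before step $k$, then

$$W_k-x=\gamma v_k+\tilde O(b^2\eta),\qquad e_i(W_k)=\gamma\|B_ix\|_F\langle\nu_i,v_k\rangle+\tilde O(b^2\eta).$$

Since $\tilde O(b^2\sqrt\eta)<\eta^{1/4}$, the signs also agree at step $k$. This proves the claim.

Since $\mathcal T_x(B_ix)=0$, summing the steps gives

$$\mathcal T_x(W_b-x)=-\gamma^2\,\mathcal T_x\sum_{k<b}\omega_k+\tilde O(b^3\eta^{3/2}),\qquad \omega_k=\frac{s_k\xi_kB_{i_k}v_k}{\|B_{i_k}x\|_F}.$$

For a standard Gaussian vector $v$,

$$\mathbb E\big[\xi\,\mathrm{sign}\langle\nu_i,v\rangle\,v\big]=\sqrt{\pi/2}\,\sqrt{2/\pi}\,\nu_i=\nu_i .$$

So the mean of $\omega_k$ under the Gaussian law, with unperturbed signs, is $\mathcal W(x)x/\|x\|_F^2$.

By Lemma C.6 and Gaussian concentration, very likely $\|v_k\|\le\sqrt m+\log(1/\eta)$ for all $b_1\le k\le b$. This gives (15). For $k\ge2b_1$, apply Lemma C.6 again, started at step $k-b_1$. By the Cauchy–Schwarz inequality, which also bounds the contribution of the slab,

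$$\mathbb E_{k-b_1}\omega_k=\mathcal W(x)x/\|x\|_F^2+\tilde O(\eta^{1/8}).$$

Truncate the $\omega_k$ at size $\tilde O(1)$, and apply Azuma's inequality to each residue class of $k$ modulo $b_1$. The first $2b_1$ terms contribute $\tilde O(1)$. We obtain

$$\sum_{k<b}\omega_k=b\,\mathcal W(x)x/\|x\|_F^2+\tilde O\big(\sqrt b+b\eta^{1/8}\big).$$

Lemma C.1 now gives (14). ∎

The right side of (15) does not depend on the initial distance, so the proposition can be applied to consecutive blocks with fixed constants.

### C.5 Proofs of Theorems 2.4 and 2.6

Lemma C.3 provides a starting point $x_0$ satisfying Assumption 4.2. Let $x_j$ be the nearest point of $\mathcal M$ after $j$ further blocks. We show by induction that, while $j\tau\le3\Lambda$, the points $x_0,\dots,x_j$ are the values at times $0,\tau,\dots,j\tau$ of a flow satisfying the hypotheses of Theorem 4.3.

Suppose this holds for $j$. Put $x=x_j=\binom UV$ and $t=j\tau$. By (4) and (13), $\|x\|_F\le n/2$ and $K(x)\succeq2e^{-4\Lambda}I$. Thus all points within $\eta^{1/4}$ of $x$ are regular, and Proposition C.4 or C.7 applies to the next block.

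*Bounding the perturbation.* We show that $E=I-\mathcal W(x)$ satisfies $\|E\|\le\delta$. Let $\delta_0=\|\frac1m\sum_iB_i^2-I\|$. For label noise SGD, $\|E\|=\delta_0$.

For normalized SGD, (4) and (13) give $K_{ii}\ge cne^{-t}$. By (3) and Lemma D.1(1) and (5), we also have

$$K_{ii}=\|A_i^\top U\|_F^2+\|A_iV\|_F^2\ge2\|A_i^\top UV^\top A_i^\top\|_*\ge c\|Y\|_*-Cne^{-t}.$$

Combining these two lower bounds with (4) shows that $\chi_i:=K_{ii}/\|x\|_F^2\ge c$. Since $\chi_i-1=\langle B_i^2-I,xx^\top\rangle/\|x\|_F^2$, Lemma D.1(6) gives $\sum_i(\chi_i-1)^2\le Cm/n$. Now

$$\mathcal W(x)-I=\frac1m\sum_i(B_i^2-I)+\frac1m\sum_i\Big(\frac1{\chi_i}-1\Big)(B_i^2-I)+\frac1m\sum_i\Big(1-\chi_i+\frac{(1-\chi_i)^2}{\chi_i}\Big)I .$$

Using Lemma D.1(6) once more for the middle term, we get $\|E\|\le2\delta_0+C/n$.

By Lemma D.1(7), for both algorithms $\|E\|\le C/n$ with whitened measurements, and $\|E\|\le C/\sqrt m$ with raw measurements. The first is at most $\delta$ because $\delta\ge\Lambda^{23}/n$. The second is at most $\delta$ because $m\ge n^{4/3}r^{1/3}\Lambda^5$.

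*Extending the flow.* Near $x$, the set $\mathcal M$ is a graph over its tangent space. Lift the straight segment from $0$ to $\mathcal T_x(x_{j+1}-x)$ to this graph, and traverse it in time $\tau$. By (14), the resulting path satisfies

$$\dot W=-\tfrac12\mathcal T_W(\mathcal W(x)W)+\Delta,\qquad \Delta=\tilde O(\eta^{1/20}).$$

The projection $\mathcal T_W$ subtracts a normal vector $ZW$ with $Z\in\mathcal S$, so this equation has the form (2). For large $C_2$, we have $\|\Delta\|_F\le e^{-C_1\Lambda}$. This completes the induction.

*Conclusion.* There are fewer than $\eta^{-3}$ blocks, so the total failure probability is at most $e^{-cn}+\eta\le1/n$. In either theorem, the final iterate is within $\tilde O(\eta^{2/5})$ of a point $x_j$ with $2\Lambda-1\le j\tau\le3\Lambda$. By (3),

$$\|U_kV_k^\top-Y\|_*\le Cne^{-2\Lambda}+\tilde O(\eta^{2/5})\le\varepsilon/2 .$$

Since $\|D_1\|\,\|D_2\|\le2$, both theorems follow. ∎

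## D Bounds for Gaussian measurements

**Lemma D.1.** Under Assumption 2.1, the following hold with probability at least $1-e^{-cn}$.

1. $\|D_1-I\|,\|D_2-I\|\le C/\sqrt m$, and $\|A_i\|\le4$ for all $i$. In particular, $\|Y\|\le2$.
2. For all $a\in\mathbb R^m$,
$$\|B(a)\|_F^2=(1\pm C\sqrt p)\,2n\|a\|^2,\qquad \|B(a)W_{\rm in}\|_F^2=(1\pm C\sqrt p)\,2n\beta\|a\|^2 .$$
3. $\frac nm\sum_i\langle A_i,H\rangle^2=(1\pm\zeta/2)\|H\|_F^2$ for all $H$ of rank at most $\Lambda\ell$.
4. $\|e(W_{\rm in})\|^2\le Cm$.
5. $\|A_i^\top YA_i^\top\|_*\ge c\|Y\|_*$ for all $i$.
6. $\|\sum_ia_i(B_i^2-I)\|\le C\sqrt{m/n}\,\|a\|$ for all $a\in\mathbb R^m$.
7. $\|\frac1m\sum_iB_i^2-I\|$ is at most $C/\sqrt m$ for raw measurements, and at most $C/n$ for whitened measurements.

Items 2 and 3 imply items 1 and 2 of Assumption 4.2, because $\|\Pi H\|_F^2=(1\pm C\sqrt p)\frac1{2n}\sum_i\langle B_i,H\rangle^2$.

*Proof.* We use the standard bounds on singular values of Gaussian matrices, the Hanson–Wright inequality and net arguments (Vershynin, 2018).

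*Raw measurements.* The singular value bounds give $\|G_i\|\le3$ for all $i$. Applied to the stacked matrices, they give item 7.

For fixed $a$, the matrix $\sum_ia_iG_i$ is Gaussian. The Hanson–Wright inequality gives item 2 for this $a$ with failure probability $e^{-10m}$. A $1/4$-net of the sphere extends it to all $a$.

The unit-norm matrices of rank at most $k$ have Gaussian width at most $C\sqrt{nk}$. The matrix deviation inequality therefore gives item 3 with error $C\sqrt{n\Lambda\ell/m}\le C\Lambda^{-9/2}$.

The initial residuals are independent Gaussians of bounded variance, which gives item 4.

For item 5, let $Y^\star=U_\star\Sigma_\star V_\star^\top$ be a compact singular value decomposition. The matrices $G_i^\top U_\star$ and $G_iV_\star$ have all singular values at least $1/2$, since $r\le cn$.

For item 6, fix a unit vector $w$. By the Hanson–Wright inequality, the variables $\min(|\|\widehat G_iw\|^2-1|,10)$ are sub-Gaussian with norm at most $C/\sqrt n$. They are independent, so their squares sum to at most $Cm/n$ with probability $1-e^{-m}$. The truncation is inactive when $\|G_i\|\le3$. Take a union bound over a $1/4$-net of vectors $w$, and apply the Cauchy–Schwarz inequality.

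*Whitened measurements.* Item 7 for raw measurements gives $D_1,D_2=I+O(m^{-1/2})$. Items 1–4 and 6 then follow from their raw versions. Here we use $\sum_ia_iA_i=D_1(\sum_ia_iG_i)D_2$, $\langle A_i,H\rangle=\langle G_i,D_1HD_2\rangle$ and $\|B_i^2-\widehat G_i^2\|\le C/\sqrt m$. Item 5 follows from $A_i^\top YA_i^\top=D_2G_i^\top Y^\star G_i^\top D_1$.

It remains to prove item 7. Let

$$\Sigma=D_2^{-2},\qquad H=\Sigma^{-1}-I,\qquad \Psi(\cdot)=\frac1m\sum_iG_i(\cdot)G_i^\top .$$

Then $\frac1m\sum_iA_iA_i^\top=I+D_1\Psi(H)D_1$. We have $\|H\|\le C/\sqrt m$. By $\chi^2$ concentration of $\operatorname{tr}\Sigma$, we also have $|\operatorname{tr}H|/n\le C/\sqrt{mn}+C/m$.

To decouple $H$ from $\Psi$, let $\Sigma'$ be an independent copy of $\Sigma$, and put $G_i'=G_i\Sigma^{-1/2}\Sigma'^{1/2}$. The two polar factors of a Gaussian matrix are independent. So the $G_i'$ have the same joint law as the $G_i$, and they are independent of $H$. Let $\Psi'$ be the corresponding map. Then

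$$\Psi(H)=\Psi'(H'),\qquad H'=\Sigma'^{-1/2}\Sigma^{1/2}H\Sigma^{1/2}\Sigma'^{-1/2},\qquad \|H'-H\|\le C/m .$$

The map $\Psi'$ preserves order and $\|\Psi'(I)\|\le2$, so $\|\Psi'(H'-H)\|\le C/m$. Conditionally on $H$, the Hanson–Wright inequality and a net give

$$\Big\|\Psi'(H)-\frac{\operatorname{tr}H}nI\Big\|\le\frac{C\|H\|}{\sqrt m}\le\frac Cm .$$

Hence $\|\Psi(H)\|\le C/n$. The other diagonal block of $\frac1m\sum_iB_i^2$ is handled symmetrically. ∎
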